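\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\rl}{\mathbb{R}}
\newcommand{\av}{\mathbb{E}}
\newcommand{\pmet}{\mathbf{PMet}}
\newcommand{\mds}{\mathit{MDS}}
\newcommand{\mlink}{\mathcal{ML}}
\newcommand{\slink}{\mathcal{SL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second-Order Stability in Functorial Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the stability theory of functorial manifold learning. Shiebler bounded the loss that we incur by learning an embedding from $\epsilon$-perturbed data, and the bound is of first order in $\epsilon$. We determine the exact worst-case order of this loss for the algorithms that apply Metric Multidimensional Scaling to the output of a hierarchical clustering functor. Per pair of points it is $\epsilon(\epsilon+D/\sqrt m+\tau)$, where $m$ is the embedding dimension, $D$ is the scale of the data, and $\tau$ measures how badly the clustering violates the triangle inequality. Once $m$ reaches the rank of the unconstrained optimum, the bound for any pseudometric is $48\epsilon^2$, however far the data are from Euclidean. We also bound the change in the embedding itself. Our main tool is a new geometric fact: the least squares embedding of any finite metric space into Hilbert space stretches distances by a factor of at most $12$ on average. Finally, we show that no algorithm can improve our rate on metric data, and that the result extends to noise measured in $L^p$ when $p>4$ but not when $p<4$.
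\end{abstract}

\section{Introduction}

Suppose that an $n$-point pseudometric space $(X,d_X)$ is hidden from us, and that we only see a copy $(Y,d_Y)$ in which each distance is wrong by at most $\epsilon$. A \textbf{manifold learning} algorithm turns $Y$ into a loss function $\mathbf l_Y$ and returns a minimizer $A_Y\in\rl^{n\times m}$. What we wanted was a minimizer $A_X$ of $\mathbf l_X$. In this paper we study two measures of the damage:
\begin{itemize}
\item \textbf{Excess loss}: the difference $\mathbf l_X(A_Y)-\mathbf l_X(A_X)$, which tells us how much worse the learned embedding fits the true data.
\item \textbf{Embedding error}: the average difference between the pairwise distances in $A_Y$ and those in $A_X$, which tells us how much the embedding has changed shape.
\end{itemize}

\subsection{First-Order and Second-Order Stability}

Shiebler \cite{shiebler} writes a manifold learning algorithm as a composite $L\circ H$ of a hierarchical clustering functor $H$ and a loss functor $L$. The main stability result of that paper \cite[Proposition 9]{shiebler} concerns standard form functors on the category of surjective non-expansive maps. If the contractive and expansive parts of the loss are bounded by $K_{\mathbf c}/2$ and $K_{\mathbf e}/2$, it gives
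\begin{equation}\label{old}
\mathbf l_X(A_Y)-\mathbf l_X(A_X)\le K_{\mathbf c}n^2(1-e^{-\epsilon})+K_{\mathbf e}n^2(e^{\epsilon}-1).
\end{equation}
All of the examples of functors on this category in \cite{shiebler} are \textbf{scaling algorithms} $\mds\circ H$, whose loss is that of Metric Multidimensional Scaling. For these the second term of \eqref{old} is dropped.

The bound \eqref{old} is of \textbf{first order} in $\epsilon$. Since a smooth function is flat at its minimum, we might hope for a bound of \textbf{second order}. There are two obstacles. The loss is not convex, so its minimizer can jump. And even when it does not jump, the curvature of the loss can degenerate as $n$ grows. We measure the cost of the first obstacle, and we show that the triangle inequality overcomes the second.

\subsection{Summary of Contributions}

In Section \ref{full} we study scaling with no constraint on the dimension. We prove that the optimal embedding of a metric space has bounded average expansion at every point. We deduce that any two nearly optimal embeddings are close, with a constant that depends on neither $n$ nor the space.

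In Section \ref{stability} we prove our main result, Proposition \ref{main}. For every scaling algorithm in standard form it replaces \eqref{old} with
\begin{equation}\label{new}
\mathbf l_X(A_Y)-\mathbf l_X(A_X)\le n^2\left(48\epsilon^2+\frac{10\,\epsilon D}{\sqrt m}+192\,\epsilon\tau\right),
\end{equation}
and it bounds the embedding error by $24\epsilon+5D/\sqrt m+96\tau$. Here $D$ is the root mean square of the scales at which $H$ merges the pairs of points in $X$, and $\tau$ is the uniform distance from these scales to the nearest pseudometric. For Metric Multidimensional Scaling and Single Linkage Scaling we have $\tau=0$. The terms in $D$ disappear whenever extra dimensions would not lower the optimal loss. We also tighten \eqref{old} for arbitrary loss functors, where no second-order bound is possible.

In Section \ref{lower} we show that all three terms of \eqref{new} are necessary up to absolute constants. The first two are unavoidable for any method of choosing an embedding from $Y$. We also show that $4$ is the critical exponent when noise is measured in an average sense.

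\subsection{Related Work}

Several authors have studied the stability of the clustering stage. Carlsson and M\'emoli \cite{carlsson} prove that single linkage is stable in the Gromov--Hausdorff distance, and Jardine \cite{jardine} proves interleaving results for the complexes behind UMAP. Shiebler \cite{shiebler} carries interleavings through to the loss.

Other authors bound the error in the embedding. Arias-Castro et al.\ \cite{ajp} treat classical scaling and IsoMap, and Arias-Castro and Vishwanath \cite{av} treat minimizers of the squared stress. These bounds compare the output with a latent Euclidean configuration, and their constants depend on its shape. Trosset and Priebe \cite{trosset} study the convergence of stress minimizers for general dissimilarities, and add Lipschitz constraints to the problem in order to control them.

The closest quantitative result that we know is the reverse triangle inequality for the stress, which appears in Damrich and Kobak \cite[Lemma 10]{damrich}. If $S^*$ is the optimal loss per pair, it bounds the excess loss per pair by
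\begin{equation}\label{reverse}
4\epsilon\sqrt{S^*}+4\epsilon^2,
\end{equation}
even when $\epsilon$ is only the root mean square of the noise. This is of second order only when $X$ embeds exactly in $\rl^m$. For metric data and uniformly bounded noise, and at the cost of absolute constants, we replace $S^*$ by the part of $S^*$ that is caused by the dimension constraint. That part is always $O(D^2/m)$, whereas $S^*$ can be of order $D^2$ in every dimension.

We borrow three ideas. The convexity of the stress in unconstrained dimension and the resulting optimality conditions are due to de Leeuw \cite{deleeuw84,deleeuw93}. Bartal et al.\ \cite{bfn,bfl} analyze the stress of Gaussian projections and prove its optimality. Mattner \cite{mattner} and Buja et al.\ \cite{buja} study the limiting embedding of an equilateral space, which we use in a lower bound. To our knowledge the expansion bound and the rates that follow from it are new.

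\subsection{Preliminaries on Functorial Manifold Learning}\label{prelim}

We recall what we need from \cite{shiebler}. Let $\pmet_{bij}$ be the category of finite pseudometric spaces and bijective non-expansive maps. A \textbf{hierarchical $\pmet_{bij}$-clustering functor} $H$ assigns a cover $H(X,d_X)(a)$ of $X$ to each space and each strength $a\in(0,1]$. The covers coarsen as $a$ decreases, and morphisms carry clusters into clusters. Functors on surjective maps restrict to this category. The condition that \textbf{standard form} places on $H$ is
\begin{equation}\label{shift}
H(X,d_X+\epsilon)(e^{-t-\epsilon})=H(X,d_X)(e^{-t})\qquad(t,\epsilon\ge0),
\end{equation}
where we add $\epsilon$ only to distances between distinct points.

A \textbf{dissimilarity} is a symmetric non-negative $n\times n$ matrix with zero diagonal. The \textbf{merge function} of $H$ on $X=\{x_1,\dots,x_n\}$ is the dissimilarity
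\[
(u_X)_{ij}=\inf\{t\ge0\mid x_i,x_j\text{ share a cluster of }H(X,d_X)(e^{-t})\},
\]
which we assume to be finite. Two spaces are \textbf{$\epsilon$-isometric} if we can index them so that corresponding distances differ by at most $\epsilon$. In that case $(X,d_X+\epsilon)\to(Y,d_Y)$ and $(Y,d_Y+\epsilon)\to(X,d_X)$ are morphisms, so functoriality and \eqref{shift} give
\begin{equation}\label{merge}
|(u_X)_{ij}-(u_Y)_{ij}|\le\epsilon\quad\text{for all }i,j.
\end{equation}

We write $\av_j$ and $\av_{ij}$ for uniform averages over indices. For matrices we set $\ip fg=\av_{ij}f_{ij}g_{ij}$ and $\|f\|_p=(\av_{ij}|f_{ij}|^p)^{1/p}$, and $\|f\|_\infty=\max|f_{ij}|$. Products and powers of dissimilarities and weights are entrywise. A dissimilarity is \textbf{Euclidean} if it is the distance matrix of $n$ points in a Euclidean space of any dimension. Dimension $n-1$ always suffices. The \textbf{stress} of a Euclidean $\rho$ against a dissimilarity $u$ is $S_u(\rho)=\|u-\rho\|_2^2$.

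Write $\rho(A)$ for the distance matrix of the rows of $A\in\rl^{n\times m}$. The scaling algorithm $\mds\circ H$ minimizes
\[
\mathbf l_X(A)=\sum_{i,j}\big((u_X)_{ij}-\|A_i-A_j\|\big)^2=n^2S_{u_X}(\rho(A)).
\]
Minimizers exist, since the loss is continuous and coercive modulo translations. Expanding the squares gives an identity that we use throughout:
\begin{equation}\label{swap}
S_u(\rho)-S_u(\rho')=S_v(\rho)-S_v(\rho')+2\ip{v-u}{\rho-\rho'}.
\end{equation}
The proofs of all propositions are in the Appendix.

\section{Scaling in Unconstrained Dimension}\label{full}

We begin by minimizing the stress over all Euclidean dissimilarities. Optimality for this problem is witnessed by a matrix of weights.

\begin{definition}
A \textbf{certificate} for points $a_1,\dots,a_n$ with mean zero is a symmetric matrix $w$ with positive entries such that for all $i$ and all $f\in\rl^n$:
\[
\text{(C1)}\ \ \av_jw_{ij}=1,\qquad
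\text{(C2)}\ \ \av_jw_{ij}a_j=0,\qquad
\text{(C3)}\ \ \av_{jk}w_{jk}f_jf_k\ge(\av_jf_j)^2.
\]
\end{definition}

The next proposition is de Leeuw's optimality condition \cite{deleeuw84,deleeuw93} in a form that suits us.

\begin{proposition}\label{cert}
Suppose $a_1,\dots,a_n$ have mean zero and distance matrix $\delta$.
\begin{enumerate}
\item If $w$ is a certificate for these points and $v=w\delta$, then every Euclidean $\rho$ satisfies
\[
S_v(\rho)-S_v(\delta)\ge\ip w{(\rho-\delta)^2}.
\]
Equality holds if $w$ is also a certificate for points with distance matrix $\rho$.
\item If the dissimilarity $v$ is positive off the diagonal and $\delta$ minimizes $S_v$ over all Euclidean dissimilarities, then the points have a certificate $w$ with $v=w\delta$.
\end{enumerate}
\end{proposition}

Intuitively, $w_{ij}$ is the stiffness with which the optimum holds the pair $(i,j)$ in place. For $i\neq j$ its reciprocal $\delta_{ij}/v_{ij}$ is the \textbf{expansion} of the pair. Expansions can be arbitrarily large even for metrics (see Section \ref{lower}), so Proposition \ref{cert} does not yield a uniform stability bound by itself.

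\subsection{Bounding the Expansion}

We now show that large expansions are rare. In order to cover $k$-Path Scaling we use the relaxed triangle inequality of the strong $b$-metrics of Kirk and Shahzad \cite{kirk}.

\begin{definition}
For $\kappa\ge1$, a \textbf{$\kappa$-pseudometric} is a dissimilarity $v$ such that $v_{ik}\le v_{jk}+\kappa v_{ij}$ for all $i,j,k$.
\end{definition}

\begin{proposition}\label{expansion}
Suppose $v$ is a $\kappa$-pseudometric that is positive off the diagonal, and let $\delta,w$ be as in Proposition \ref{cert}(2). Then for every $i$ and $t>\kappa+1$,
\[
\frac1n\,\big|\{j\mid 1/w_{ij}\ge t\}\big|\le\frac{24\kappa^4}{(t-\kappa-1)^2},
\]
and for every $i$ and $1\le\theta<2$,
\[
\big(\av_jw_{ij}^{-\theta}\big)^{1/\theta}\le\frac{12\kappa^2}{2-\theta}.
\]
In particular, if $v$ is a metric then $\frac1n\sum_{j\ne i}\delta_{ij}/v_{ij}\le12$ for every $i$.
\end{proposition}

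Intuitively, the points that the embedding pulls far away from $x_i$ must carry a lot of weight among themselves, by (C3). They are close to $x_i$ in the data, so they feel almost the same forces as $x_i$, and this limits that weight. The limit depends on the average expansion at $x_i$, and we end up bounding this average in terms of its own square root.

\subsection{Nearly Optimal Embeddings}

Given a dissimilarity $u$, define the \textbf{avoidable stress} of a Euclidean $\rho$ and the \textbf{dimension gap} of $u$ by
\[
G_u(\rho)=S_u(\rho)-\min_{\delta\text{ Euclidean}}S_u(\delta),
\qquad
\gamma_m(u)=\min_{A\in\rl^{n\times m}}G_u(\rho(A)).
\]
For $4<p\le\infty$ and $\kappa\geq1$ we write
\[
q=\frac p{p-1},\qquad\Lambda=12\kappa^2\,\frac{p-2}{p-4},
\]
so that $q=1$ and $\Lambda=12\kappa^2$ when $p=\infty$.

\begin{proposition}\label{growth}
Suppose $4<p\le\infty$ and $u$ is a dissimilarity with $\|u-v\|_p\le\tau$ for some $\kappa$-pseudometric $v$. Then all Euclidean $\rho,\rho'$ satisfy
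\[
\|\rho-\rho'\|_q\le\sqrt{\Lambda G_u(\rho)}+\sqrt{\Lambda G_u(\rho')}+4\Lambda\tau.
\]
\end{proposition}

This applies to optimal embeddings in $\rl^m$, because a Gaussian projection, as in \cite{bfn}, shows that their avoidable stress is small.

\begin{proposition}\label{gap}
Every dissimilarity $u$ satisfies $\gamma_m(u)\le\|u\|_2^2/(2m)$.
\end{proposition}

By definition $\gamma_m(u)$ is also at most the optimal stress in $\rl^m$. It vanishes as soon as some unconstrained optimum fits in $\rl^m$, and in particular when $m\ge n-1$.

\subsection{Examples}\label{examples}

\subsubsection{Metric Multidimensional Scaling and Single Linkage Scaling ($\kappa=1$)}
The merge function of maximal linkage $\mlink$ is $d_X$. The merge function of single linkage $\slink$ is the least possible largest step in a chain between two points, and it satisfies the ultrametric inequality. Both are pseudometrics, and both functors satisfy \eqref{shift}.

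\subsubsection{$k$-Path Scaling ($\kappa=k$)}
Here $u_{ij}$ is the least possible largest step in a chain of at most $k$ steps from $x_i$ to $x_j$, and \eqref{shift} holds again. If we replace the first point of a chain from $x_j$ to $x_l$ by $x_i$, its first step grows by at most $d_X(x_i,x_j)\le ku_{ij}$. Therefore $u_{il}\le u_{jl}+ku_{ij}$.

\subsubsection{IsoMap ($\kappa=1$)}
If the neighborhood graph is connected, the merge function is its shortest path pseudometric. Errors accumulate along paths, so \eqref{merge} can fail. For IsoMap we therefore measure noise on the path lengths.

Consider the example in \cite{shiebler} of evenly spaced points on a circle, with each point joined to its two neighbors. The merge function is a multiple of the path metric of the $n$-cycle. For $n\ge4$ this is not Euclidean, since each point would be the midpoint of its neighbors. The optimal stress is therefore positive in every dimension. However, the dimension gap already vanishes in the plane.

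\begin{proposition}\label{circle}
If $u$ is a positive multiple of the path metric of the $n$-cycle and $n\ge4$, then $\gamma_2(u)=0$.
\end{proposition}

\section{Stability of Scaling Algorithms}\label{stability}

We can now state our main result. It does not require the data to be nearly Euclidean, the minimizers to be unique, or the loss to be bounded.

\begin{proposition}\label{main}
Suppose $\mds\circ H$ is a scaling algorithm, $X,Y$ are $n$-point spaces with merge functions $u_X,u_Y$, and $A_X,A_Y\in\rl^{n\times m}$ minimize $\mathbf l_X,\mathbf l_Y$. Let $4<p\le\infty$. Suppose that $\|u_X-u_Y\|_p\le\epsilon$, and that $\|u_X-v\|_p\le\tau$ for some $\kappa$-pseudometric $v$. Then with $\gamma=\gamma_m(u_X)$ we have:
\begin{align}
\|\rho(A_X)-\rho(A_Y)\|_q&\le2\Lambda\epsilon+2\sqrt{\Lambda\gamma}+8\Lambda\tau,\label{mainemb}\\
\frac{\mathbf l_X(A_Y)-\mathbf l_X(A_X)}{n^2}&\le4\Lambda\epsilon^2+4\epsilon\sqrt{\Lambda\gamma}+16\Lambda\epsilon\tau.\label{mainloss}
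\end{align}
In particular, suppose that $H$ satisfies \eqref{shift}, that $X,Y$ are $\epsilon$-isometric, and that $u_X$ is uniformly within $\tau$ of a pseudometric. Then \eqref{new} holds with $D=\|u_X\|_2$, and
\[
\|\rho(A_X)-\rho(A_Y)\|_1\le24\epsilon+\frac{5D}{\sqrt m}+96\tau.
\]
\end{proposition}

Intuitively, a scaling algorithm can only have first-order instability for two reasons: it has too few dimensions, or its clustering breaks the triangle inequality. The failure of a metric to be Euclidean contributes nothing.

We can take $\tau=0$ in every example of Section \ref{examples}. If also $\gamma=0$, then the embedding error is at most $24\kappa^2\epsilon$ and the excess loss is at most $48\kappa^2n^2\epsilon^2$ under uniformly bounded noise. For instance, when IsoMap embeds the circle in the plane, Proposition \ref{circle} gives an excess loss of at most $48n^2\epsilon^2$ for any error of size $\epsilon$ in the path lengths. Both \eqref{old} and \eqref{reverse} are of first order in this case.

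For completeness we also consider arbitrary loss functors, where a short argument gives nearly the best possible bound. In \cite{shiebler} the loss of $X$ has the form
\[
\mathbf l_X(A)=\sum_{i,j}\int_0^\infty\big(c^X_{ij}+e^X_{ij}\big)(t,\|A_i-A_j\|)\,e^{-t}\,dt,
\]
where we have substituted $a=e^{-t}$. In the setting of \eqref{old}, Propositions 3 and 8 of \cite{shiebler} supply the sign and interleaving conditions below.

\begin{proposition}\label{general}
Suppose that $0\le c_{ij}\le K_{\mathbf c}/2$ and $0\le-e_{ij}\le K_{\mathbf e}/2$ for both $X$ and $Y$. Suppose also that the losses are $\epsilon$-interleaved: for $f=c_{ij}$ and for $f=-e_{ij}$ we have $f^X(t+\epsilon,x)\le f^Y(t,x)$ and $f^Y(t+\epsilon,x)\le f^X(t,x)$. Then any minimizers satisfy
\[
\mathbf l_X(A_Y)-\mathbf l_X(A_X)\le(K_{\mathbf c}+K_{\mathbf e})\,n^2(1-e^{-\epsilon}).
\]
For all $m$, $\epsilon$ and $n\ge2$ this is attained within a factor $2n/(n-1)$ by a functor of the form $L\circ\mlink$.
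\end{proposition}

This removes the exponential growth from \eqref{old}. It also shows that functoriality alone cannot give a second-order bound, so Proposition \ref{main} has to use the form of the loss.

\section{Lower Bounds}\label{lower}

The first two terms of \eqref{new} are necessary however we choose the embedding.

\begin{proposition}\label{minimax}
For every $m$ there is an $n_0$ with the following property. Let $n\ge n_0$, let $0<\epsilon\le D/3$, and let $Y$ be the $n$-point space in which all distances equal $D$. Then for every $B\in\rl^{n\times m}$ there is a metric space $X$ with $\|d_X-d_Y\|_\infty\le\epsilon$ whose Metric Multidimensional Scaling loss satisfies
\[
\mathbf l_X(B)-\min_A\mathbf l_X(A)\ge n^2\max\left(\frac{\epsilon^2}3,\ \frac{\epsilon D}{500\sqrt m}\right).
\]
\end{proposition}

The third term is necessary in every dimension.

\begin{proposition}\label{defect}
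For $0<\epsilon\le\tau$ there are a hierarchical clustering functor $H$ that satisfies \eqref{shift} and is functorial over all non-expansive maps, and $\epsilon$-isometric spaces $X,Y$ with $n=4$ and $\|u_X\|_\infty\le\tau$, such that for every $m$ some minimizers satisfy
\[
\mathbf l_X(A_Y)-\mathbf l_X(A_X)\ge n^2\epsilon\tau/4.
\]
\end{proposition}

Here $u_X$ is within $\tau$ of the zero pseudometric. Now fix $m$ and $\epsilon,\tau\le D/4$. Consider all $H$ that satisfy \eqref{shift}, and all $\epsilon$-isometric pairs for which $\|u_X\|_2\le D$ and $u_X$ is uniformly within $\tau$ of a pseudometric. We apply Proposition \ref{minimax} at scale $3D/4$, and Proposition \ref{defect} when $\tau\ge\epsilon$. Together with \eqref{new} they give
\[
\sup\ \frac{\mathbf l_X(A_Y)-\mathbf l_X(A_X)}{n^2}=\Theta\left(\epsilon^2+\frac{\epsilon D}{\sqrt m}+\epsilon\tau\right)
\]
with absolute constants.

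Since the stress is a squared $L^2$ norm, we might expect Proposition \ref{main} to hold for $p=2$. In fact the threshold $4$ cannot be lowered.

\begin{proposition}\label{four}
For every $1\le p<4$ and $C>0$ there are metric spaces $X,Y$ with a common size $n$ such that for all $m\ge n$ and all minimizers of the Metric Multidimensional Scaling losses,
\[
\mathbf l_X(A_Y)-\mathbf l_X(A_X)>Cn^2\|d_X-d_Y\|_p^2.
\]
\end{proposition}

Note that $\gamma=\tau=0$ in this proposition. In the spaces that we construct, a fraction $1/(36t^2)$ of the pairs have expansion $t$, where $t$ is arbitrarily large. The quadratic tail in Proposition \ref{expansion} is therefore optimal as well.

\section{Discussion and Future Work}

We have found the worst-case order of the excess loss for scaling algorithms. The two stages of the functorial decomposition play separate roles. Functoriality of the clustering controls how far the merge function moves, and the triangle inequality for the merge function controls how far the optimum moves in response. This gives a criterion for recombining functors. If the merge functions of $H$ are pseudometrics, then the first-order instability of $\mds\circ H$ decays like $1/\sqrt m$. Otherwise it may persist in every dimension.

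Some limitations remain. For fixed $m$ the worst case is still of first order, as Proposition \ref{minimax} shows it must be, so in low dimensions our gain comes from datasets with a small dimension gap. Like \eqref{old}, Proposition \ref{main} concerns global minimizers. We have not optimized the constants or the dependence on $\kappa$, and we leave the endpoint $p=4$ open. It would also be interesting to find analogs of Proposition \ref{expansion} for weighted stress and for the UMAP loss.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{cert}}

Whenever $v=w\delta$ we have the entrywise identity
\begin{equation}\label{bregman}
(v-\rho)^2-(v-\delta)^2=w(\rho-\delta)^2+(1-w)(\rho^2-\delta^2).
\end{equation}
If $w$ is symmetric and satisfies (C1), and $\rho$ is the distance matrix of $b_1,\dots,b_n$, then
\begin{equation}\label{form}
\ip{1-w}{\rho^2}=2\left(\av_{ij}w_{ij}\,b_i\cdot b_j-\|\av_ib_i\|^2\right).
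\end{equation}
By (C3), applied to each coordinate, this is non-negative. By (C2) it is zero when $w$ is a certificate for the $b_i$, and so it is zero for $\rho=\delta$. Averaging \eqref{bregman} proves part 1.

For part 2, note that $\sqrt{\delta^2+x\rho^2}$ is Euclidean for every Euclidean $\rho$ and $x\ge0$, by concatenation of coordinates. Suppose that $\delta_{ij}=0$ for some $i\ne j$, and let $\rho$ equal $1$ off the diagonal. Each off-diagonal term of the stress with $\delta_{ij}=0$ changes by $x-2v_{ij}\sqrt x$, and the others change by $O(x)$. This contradicts minimality for small $x$. We can therefore set $w_{ij}=v_{ij}/\delta_{ij}>0$ for $i\ne j$, and we choose $w_{ii}$ so that (C1) holds. Then $v=w\delta$, including on the diagonal.

For any Euclidean $\rho$, the derivative of $S_v(\sqrt{\delta^2+x\rho^2})$ at $x=0$ is $\ip{1-w}{\rho^2}$, and it must be non-negative. By \eqref{form} this gives (C3). Applying (C3) to the indicator of $i$ gives
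\begin{equation}\label{diag}
w_{ii}\ge1,
\end{equation}
so all entries of $w$ are positive. Finally, the gradient of the stress with respect to $a_i$ vanishes, so $\av_j(1-w_{ij})(a_i-a_j)=0$. By (C1) and $\av_ja_j=0$ this is (C2). \qed

\subsection{Proof of Proposition \ref{expansion}}

Fix $i$ and set $\lambda=\av_k(1/w_{ik})$, which is finite.

\emph{Step 1: comparing two rows.} We claim that for every $j$,
\begin{equation}\label{rows}
\av_k\,w_{jk}(\delta_{ik}-\delta_{jk})^2\le\kappa^2\lambda\,v_{ij}^2.
\end{equation}
Write $h_k=\delta_{ik}-\delta_{jk}$. The quantity $\delta_{ik}^2-\delta_{jk}^2$ is an affine function of $a_k$, so (C1) and (C2) give
\[
\av_k(w_{ik}-w_{jk})(\delta_{ik}^2-\delta_{jk}^2)=0.
\]
Since $v=w\delta$ we also have
\[
2(v_{ik}-v_{jk})=(w_{ik}+w_{jk})h_k+(w_{ik}-w_{jk})(\delta_{ik}+\delta_{jk}).
\]
We multiply by $h_k$ and average over $k$. The last term drops out, and we find
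\[
\av_kw_{jk}h_k^2=\av_k\left[2(v_{ik}-v_{jk})h_k-w_{ik}h_k^2\right]\le\av_k\frac{(v_{ik}-v_{jk})^2}{w_{ik}}.
\]
Now $|v_{ik}-v_{jk}|\le\kappa v_{ij}$ gives \eqref{rows}.

\emph{Step 2: a tail bound in terms of $\lambda$.} Let $t>\kappa+1$, $T=\{j\mid1/w_{ij}\ge t\}$ and $P=|T|/n$. Suppose $P>0$. By \eqref{diag} we have $i\notin T$, so each $j\in T$ has $\delta_{ij}>0$ and $v_{ij}\le\delta_{ij}/t$. For $j,k\in T$ put $s_{jk}=\max(\delta_{ij},\delta_{ik})$. Then
\begin{equation}\label{close}
v_{jk}\le v_{ik}+\kappa v_{ij}\le(\kappa+1)s_{jk}/t.
\end{equation}
Write $\av_T$ for the average over $(j,k)\in T\times T$, and set
\[
W=\av_T\,w_{jk},\qquad Q=\av_T\,w_{jk}\left(1-\frac{\delta_{jk}}{s_{jk}}\right)^2.
\]
Applying (C3) to the indicator of $T$ gives $W\ge1$. By Cauchy--Schwarz and \eqref{close},
\[
W=\av_T\,w_{jk}\left(1-\frac{\delta_{jk}}{s_{jk}}\right)+\av_T\frac{v_{jk}}{s_{jk}}\le\sqrt{WQ}+\frac{\kappa+1}t.
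\]
Dividing by $\sqrt W\geq1$ gives $\sqrt Q\ge1-(\kappa+1)/t$.

Next we bound $Q$ from above. Its summand is non-negative and symmetric in $j,k$, so the pairs with $\delta_{ik}\ge\delta_{ij}$ contribute at least half of it. For such a pair the summand is at most $w_{jk}(\delta_{ik}-\delta_{jk})^2/\delta_{ij}^2$. For each $j\in T$, \eqref{rows} shows that the average of this last quantity over $k\in T$ is at most $\kappa^2\lambda/(Pt^2)$. Hence $Q\le2\kappa^2\lambda/(Pt^2)$. The two bounds on $Q$ give
\begin{equation}\label{tail}
P\le\frac{b^2}{(t-\kappa-1)^2},\qquad\text{where }b=\kappa\sqrt{2\lambda}.
\end{equation}
This also holds when $P=0$.

\emph{Step 3: bounding $\lambda$.} Let $y_j=\max(1/w_{ij}-\kappa-1,0)$. For $1\le\theta<2$, \eqref{tail} gives
\[
\av_jy_j^\theta\le\int_0^\infty\theta x^{\theta-1}\min(1,b^2/x^2)\,dx=\frac{2b^\theta}{2-\theta}.
\]
By Minkowski's inequality,
\begin{equation}\label{moment}
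\big(\av_jw_{ij}^{-\theta}\big)^{1/\theta}\le\kappa+1+b\left(\frac2{2-\theta}\right)^{1/\theta}\le\frac{\kappa+1+2b}{2-\theta}.
\end{equation}
At $\theta=1$ this implies $\lambda\le2\kappa^2+2\sqrt2\,\kappa\sqrt\lambda$, and so $\sqrt\lambda\le(2+\sqrt2)\kappa$. It follows that $b^2\le24\kappa^4$ and $\kappa+1+2b\le(6+4\sqrt2)\kappa^2\le12\kappa^2$. We substitute these into \eqref{tail} and \eqref{moment}. \qed

\subsection{Proof of Proposition \ref{growth}}

Adding a positive constant off the diagonal preserves $\kappa$-pseudometrics. We can let this constant tend to zero at the end, so we may assume that $v$ is positive off the diagonal. Let $\delta$ minimize $S_v$ over all Euclidean dissimilarities, with certificate $w$.

Put $z=\|\rho-\delta\|_q$ and $\theta=q/(2-q)=p/(p-2)$. Then $1\le\theta<2$ and $12\kappa^2/(2-\theta)=\Lambda$. H\"older's inequality and Propositions \ref{cert} and \ref{expansion} give
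\[
z^2\le\|1/w\|_\theta\,\ip w{(\rho-\delta)^2}\le\Lambda\big(S_v(\rho)-S_v(\delta)\big).
\]
By \eqref{swap} and H\"older's inequality,
\[
S_v(\rho)-S_v(\delta)\le S_u(\rho)-S_u(\delta)+2\tau z\le G_u(\rho)+2\tau z.
\]
Thus $z^2\le\Lambda G_u(\rho)+2\Lambda\tau z$, which implies $z\le\sqrt{\Lambda G_u(\rho)}+2\Lambda\tau$. The same bound holds for $\rho'$, and we add the two. \qed

\subsection{Proof of Proposition \ref{gap}}

Let $a_1,\dots,a_n\in\rl^n$ be an unconstrained optimum with distance matrix $\delta$. Optimality under rescaling gives $\ip u\delta=\|\delta\|_2^2$. Hence $S_u(\delta)=\|u\|_2^2-\|\delta\|_2^2$ and $\|\delta\|_2\le\|u\|_2$.

Let $g_m=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$ be the mean norm of a standard Gaussian vector in $\rl^m$, and put $\beta=g_m^2/m$. Set $A_i=(g_m/m)Za_i$, where $Z$ is an $m\times n$ standard Gaussian matrix. Then $\|A_i-A_j\|$ has mean $\beta\delta_{ij}$ and second moment $\beta\delta_{ij}^2$. The expected stress is $\|u\|_2^2-\beta\|\delta\|_2^2$, so $\gamma_m(u)\le(1-\beta)\|\delta\|_2^2$.

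It remains to recall why $g_m^2\ge m-\frac12$. The ratios $r_m=g_m^2/(m-\frac12)$ tend to $1$ by Stirling's formula. Since $g_{m+2}=g_m(m+1)/m$, we have
\[
\frac{r_{m+2}}{r_m}=\frac{m^3+\frac32m^2-\frac12}{m^3+\frac32m^2}<1.
\]
Therefore $r_m\ge1$, and $1-\beta\le1/(2m)$. \qed

\subsection{Proof of Proposition \ref{circle}}

Let $\delta$ be the distance matrix of a regular $n$-gon, scaled so that $\ip u\delta=\|\delta\|_2^2$. Off the diagonal put $w=u/\delta$, so that $\ip{1-w}{\delta^2}=0$. By \eqref{bregman} it is enough to show that the form $\sum_{i\ne j}(1-w_{ij})(f_i-f_j)^2$ is positive semidefinite.

This form is circulant. Writing $w_{ij}=w_{i-j}$, its eigenvalues are positive multiples of
\[
\lambda_h=\sum_{s\in\mathbb Z/n}(1-w_s)\big(1-\cos(2\pi hs/n)\big).
\]
The value of $w_0$ is irrelevant, and we take $w_0=w_1$. Clearly $\lambda_0=0$, and $\lambda_1=0$ by the choice of scale. For $1\le|s|\le n/2$ the weight $w_s$ is proportional to $|s|/\sin(\pi|s|/n)$, which increases with $|s|$. So $1-w_s$ is a constant plus a non-negative combination of indicators of proper arcs $I=\{|s|\le b\}$. For $h\ne0$ the constant contributes nothing to $\lambda_h-\lambda_1$. It therefore suffices to show that for each such arc, with $N=|I|$,
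\[
\Big|\sum_{s\in I}e^{2\pi\mathrm ihs/n}\Big|\le\frac{\sin(\pi N/n)}{\sin(\pi/n)},
\]
because the right side equals $\sum_{s\in I}\cos(2\pi s/n)$.

We prove this inequality for all proper arcs. Passing to the complementary arc changes neither side, so assume $N\le n/2$. After we delete full periods, which sum to zero, the left side is the modulus of a sum of $N'\le N$ distinct $n$th roots of unity. In any direction, the $N'$ roots with the largest projections can be taken to be consecutive. The modulus is thus at most $\sin(\pi N'/n)/\sin(\pi/n)$, which is at most the right side. \qed

\subsection{Proof of Proposition \ref{main}}

Write $\rho_X=\rho(A_X)$, $\rho_Y=\rho(A_Y)$, $z=\|\rho_X-\rho_Y\|_q$ and $R=S_{u_X}(\rho_Y)-S_{u_X}(\rho_X)$. Since $A_Y$ is optimal for $Y$, \eqref{swap} gives
\begin{equation}\label{regret}
R\le2\ip{u_Y-u_X}{\rho_Y-\rho_X}\le2\epsilon z.
\end{equation}
We have $G_{u_X}(\rho_X)=\gamma$ and $G_{u_X}(\rho_Y)=\gamma+R$. With $c=\sqrt{\Lambda\gamma}+4\Lambda\tau$, Proposition \ref{growth} therefore gives
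\[
z-c\le\sqrt{c^2+2\Lambda\epsilon z}.
\]
If $z>2c+2\Lambda\epsilon$, then $z-c>0$ and $(z-c)^2=c^2+z(z-2c)>c^2+2\Lambda\epsilon z$, a contradiction. This proves \eqref{mainemb}, and \eqref{regret} then gives \eqref{mainloss}.

For the last claim, \eqref{merge} allows us to take $p=\infty$, $\kappa=1$ and $\Lambda=12$. Proposition \ref{gap} gives $2\sqrt{\Lambda\gamma}\le2\sqrt6\,D/\sqrt m\le5D/\sqrt m$. \qed

\subsection{Proof of Proposition \ref{general}}

Let $f$ be $c_{ij}$ or $-e_{ij}$, and let $K/2$ be its bound. We split the integral at $t=\epsilon$ and use the interleaving:
\[
\int_0^\infty f^X(t,x)e^{-t}dt\le\frac K2(1-e^{-\epsilon})+e^{-\epsilon}\int_0^\infty f^Y(t,x)e^{-t}dt.
\]
Since $f^Y\ge0$ we can drop the factor $e^{-\epsilon}$. By symmetry, $|\mathbf l_X(A)-\mathbf l_Y(A)|\le\frac12(K_{\mathbf c}+K_{\mathbf e})n^2(1-e^{-\epsilon})$ for every $A$. We apply this to $A_X$ and $A_Y$ and use $\mathbf l_Y(A_Y)\le\mathbf l_Y(A_X)$.

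For the example, let both terms vanish when $x_i,x_j$ share a cluster at scale $t$. Otherwise let
\[
c_{ij}(t,x)=\tfrac12K_{\mathbf c}\min(x,1),\qquad e_{ij}(t,x)=-\tfrac12K_{\mathbf e}\big(1-\min(x,1)\big).
\]
Coarsening a cover decreases $c$ and increases $e$, so this defines a loss functor. We compose it with $\mlink$. Let all distances in $Y$ be $0$, and let all distances between distinct points of $X$ be $\epsilon$. The hypotheses hold, and $\mathbf l_Y=0$, so any $A_Y$ with rows at least $1$ apart is a minimizer. Its $X$-loss exceeds that of the zero matrix by $\frac12(K_{\mathbf c}+K_{\mathbf e})n(n-1)(1-e^{-\epsilon})$. \qed

\subsection{Proof of Proposition \ref{minimax}}

By rescaling we may take $D=1$. Let $S^*$ be the optimal stress of $Y$ in $\rl^m$, and let $\rho$ be the distance matrix of an optimal embedding with mean zero.

\emph{Step 1: the limiting embedding.} This step is classical \cite{mattner,buja}. For a probability measure $\nu$ on $\rl^m$ with finite second moment put
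\[
J(\nu)=\iint(1-\|x-y\|)^2\,d\nu(x)\,d\nu(y),
\]
and let $J^*$ be the infimum of $J$. The uniform measure on a segment of length $2$ shows that $J^*\le1/3$. Sampling $n$ independent points shows that
\begin{equation}\label{sample}
S^*\le(1-1/n)J^*.
\end{equation}
The empirical measure $\nu_n$ of our embedding therefore has $J(\nu_n)=S^*+1/n\le J^*+1/n$. In particular the second moments of the $\nu_n$ are bounded. So the sequence is tight, and every weak limit point has mean zero and minimizes $J$, by lower semicontinuity.

On measures with mean zero, $J(\nu)=1+2\int\|x\|^2d\nu-2I(\nu,\nu)$, where $I(\nu,\nu')=\iint\|x-y\|\,d\nu\,d\nu'$. For distinct probability measures with finite first moments, the energy distance $2I(\nu,\nu')-I(\nu,\nu)-I(\nu',\nu')$ is strictly positive \cite{szekely}. Hence $J$ is strictly convex on measures with mean zero. Its minimizer $\nu$ among them is unique, it is invariant under orthogonal maps, and $\nu_n\to\nu$ weakly.

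\emph{Step 2: two distant minimizers.} Let $x,y,x',y'$ be independent with law $\nu$. If $P$ is the probability that $\|x\|\le1/10$, then $(4/5)^2P^2\le J^*\le1/3$. Thus $P<3/4$ and $\av\min(\|x\|,\|y\|)\ge1/160$. A coordinate of a uniform unit vector in $\rl^m$ has mean absolute value $g_1/g_m\geq\sqrt{2/(\pi m)}$. Since $\|x-y\|$ and $\|x+y\|$ have the same law, for every real $c$ we have
\[
\av\big|\|x-y\|-c\big|\ge\frac12\av\big|\|x-y\|-\|x+y\|\big|\ge\av\frac{|x\cdot y|}{\|x\|+\|y\|}\ge\frac1{320}\sqrt{\frac2{\pi m}}>\frac1{500\sqrt m},
\]
where we read $0/0$ as $0$. Conditioning on $x',y'$ gives the same bound for $\av\big|\|x-y\|-\|x'-y'\|\big|$.

Now permute the rows of the embedding uniformly at random, and call the new distance matrix $\rho'$. It is also optimal for $Y$. The mean of $\|\rho-\rho'\|_1$ is $(1-1/n)$ times the mean of $|\rho_{ij}-\rho_{kl}|$ over two independent off-diagonal pairs. The law of the four points involved converges weakly to $\nu^{\otimes4}$. By lower semicontinuity, for all large $n$ some permutation satisfies $\|\rho-\rho'\|_1\ge1/(500\sqrt m)$.

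\emph{Step 3: two indistinguishable datasets.} Let $s$ be symmetric with zero diagonal and entries in $[-\epsilon,\epsilon]$. Then $d_\pm=d_Y\pm s$ are metrics, since their off-diagonal entries lie in $[2/3,4/3]$. Let $R_\pm$ be the amount by which $S_{d_\pm}(\rho(B))$ exceeds the optimal stress of $d_\pm$ in $\rl^m$. The parallelogram law gives
\[
S_{d_+}(\rho(B))+S_{d_-}(\rho(B))\ge2S^*+2\|s\|_2^2.
\]
First take $s=\epsilon\operatorname{sign}(\rho'-\rho)$. Then
\[
S_{d_+}(\rho')+S_{d_-}(\rho)=2S^*+2\|s\|_2^2-2\epsilon\|\rho-\rho'\|_1,
\]
so one of $R_\pm$ is at least $\epsilon/(500\sqrt m)$. Next take $s=\epsilon d_Y$. The optimal stresses are now $(1\pm\epsilon)^2S^*$, so by \eqref{sample},
\[
R_++R_-\ge2\epsilon^2(\|d_Y\|_2^2-S^*)\ge\tfrac43(1-1/n)\epsilon^2\ge\tfrac23\epsilon^2.
\]
One of these four metrics is the required $X$. \qed

\subsection{Proof of Proposition \ref{defect}}

Let $H(X,d_X)(a)=\mlink(X,d_X)(ae^{-\tau})$. This is functorial over all non-expansive maps, it satisfies \eqref{shift}, and its merge function is $\max(d_X-\tau,0)$. Let $Y$ be the cycle $1234$ with sides $\tau$ and diagonals $2\tau$. Form $X$ by lengthening the sides $12$ and $34$ to $\tau+\epsilon$. All distances lie in $[\tau,2\tau]$, so both spaces are metric and $\|u_X\|_\infty\le\tau$.

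The merge function $u_Y$ is $0$ on the sides and $\tau$ on the diagonals. In any Euclidean quadrilateral the sum of the squared sides is at least the sum of the squared diagonals. Therefore in every dimension
\[
\tfrac12\mathbf l_Y(A)\ge\rho_{13}^2+(\tau-\rho_{13})^2+\rho_{24}^2+(\tau-\rho_{24})^2\ge\tau^2,
\]
where $\rho=\rho(A)$. The collinear configurations $A_Y=(0,0,\frac\tau2,\frac\tau2)$ and $A'=(0,\frac\tau2,\frac\tau2,0)$ both attain this bound. By \eqref{swap},
\[
S_{u_X}(\rho(A_Y))-S_{u_X}(\rho(A'))=2\cdot\frac4{16}\cdot\epsilon\cdot\frac\tau2=\frac{\epsilon\tau}4.
\]
Since $\mathbf l_X(A_X)\le\mathbf l_X(A')$, the claim follows. \qed

\subsection{Proof of Proposition \ref{four}}

We build two configurations with a common certificate. Let $N$ be a large power of two, let $\eta=N^{-1/2}$, and let $T$ be an $N\times N$ Hadamard matrix. The matrix
\[
M=\eta\begin{pmatrix}0&T\\T^{\top}&0\end{pmatrix}
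\]
is symmetric and orthogonal with zero diagonal. So $I+M$ and $I-M$ are positive semidefinite and their matrix product is zero. Choose unit vectors $b_1,\dots,b_{2N}$ with Gram matrix $I-M$. Then $\sum_{l}(I+M)_{kl}b_l=0$ for each $k$. Choose also orthonormal vectors $f_{k,\alpha}$, for $k\le2N$ and $\alpha=\pm1$, that are orthogonal to all the $b_l$.

We index $n=8N$ points by triples $(k,\alpha,\beta)$ with $\alpha,\beta\in\{\pm1\}$. For small $s>0$ set
\begin{gather*}
a_{(k,\alpha,\beta)}=\alpha b_k+s\beta f_{k,\alpha},\qquad a'_{(k,\alpha,\beta)}=\alpha b_k+s\beta f_{k,1},\\
w_{(k,\alpha,\beta),(l,\alpha',\beta')}=1+(1-3\eta)\,\alpha\alpha'(I+M)_{kl}.
\end{gather*}
Both configurations have mean zero, and $w$ has positive entries. Summing over $\alpha'$ gives (C1). Summing over the signs and using $\sum_l(I+M)_{kl}b_l=0$ gives (C2) for both configurations. Positive semidefiniteness of $I+M$ gives (C3). Let $\delta,\delta'$ be the two distance matrices, and set $d_X=w\delta$ and $d_Y=w\delta'$.

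We check that these are metrics. At $s=0$ both reduce to the same dissimilarity on the labels $(k,\alpha)$. The distance from $(k,1)$ to $(k,-1)$ is $6\eta$. All other distances lie in $[\sqrt2(1-\eta)^{3/2},\sqrt2(1+\eta)^{3/2}]$, an interval of length at most $3\sqrt2\,\eta<6\eta$. A triangle contains at most one short side. So for small $\eta$ all triangle inequalities between three distinct labels are strict, and they persist for small $s$. Two points with the same label are at distance $2s(2-3\eta)$. Their distances to any third point differ by $O(s^2)$ and stay bounded away from zero. Hence $d_X$ and $d_Y$ are metrics once $s$ is small in terms of $\eta$.

By Proposition \ref{cert}(1), $\delta$ and $\delta'$ are the unique optimal distance matrices for $X$ and $Y$ when $m\geq n$, and the excess loss per pair is exactly $\ip w{(\delta'-\delta)^2}$. The two matrices differ only on the pairs with $k=l$ and $\alpha\ne\alpha'$, which form a fraction $2/n=\eta^2/4$ of all pairs. On these pairs $w=3\eta$, $\delta^2=4+2s^2$ and $(\delta')^2\in\{4,4+4s^2\}$. Thus $|\delta'-\delta|=(1+o(1))s^2/2$ as $s\to0$, and
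\[
\lim_{s\to0}\frac{\ip w{(\delta'-\delta)^2}}{\|d_X-d_Y\|_p^2}=\frac{(\eta^2/4)^{1-2/p}}{3\eta}.
\]
This is a constant times $\eta^{1-4/p}$, which is unbounded as $\eta\to0$ when $p<4$. \qed

\end{document}
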